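# The Price of a Hidden Test: Sample Complexity of Human-like Dialogue Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A dialogue generator is often judged by a test, such as a human rating, that was unavailable during training. We determine how much extra data this can cost in the `LEATHER` framework. Our tests are bounded, read only the dialogue, and are fixed before the corpus is drawn. The goal is to come within $\epsilon$ of the test divergence of a second human, in expectation. Suppose human dialogue follows a known model class, and that $n$ dialogues give accuracy $\mathrm{poly}(\epsilon)$ on any test disclosed to the learner. For fixed small $\epsilon$, the worst-case price of hiding the test depends on the architecture. With a known encoder and an unrestricted decoder it is **polynomial**, namely $n^{\Theta(1/\epsilon)}$. If the encoder must also be learned it is **doubly exponential**. For arbitrary classes it can be **infinite**. For every class with an unrestricted decoder, a packing number characterizes the sample complexity up to polynomial factors in the accuracy. The polynomial bound is attained by softmax retrieval from the corpus, which also has a guarantee without any assumption on the humans.

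## 1 Introduction

The qualities that make dialogue human-like are expensive to measure. Annotators are usually recruited after training, and the designer may not know what they will notice. Classical learning theory instead assumes that the learner can compute its own loss.

Sicilia and Alikhani (2022) built `LEATHER` around this difficulty. They measure human-likeness by *test divergence*, and they ask that a useful statistic not require access to the test. They leave sample complexity open. Their later bound for finite classes (Sicilia and Alikhani, 2023) uses the empirical test divergence, so a learner must run the test to exploit it.

*This paper asks when human-like generation can be learned without the test, and at what cost in data.* We call a learner *informed* if it is given the test and *blind* otherwise. Our contributions are as follows.

1. In Section 3, we formalize the question and state the main theorem: the worst-case price of blindness is polynomial, doubly exponential, or infinite, according to the architecture.
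2. In Section 4, we give a blind retrieval algorithm that competes with decoders tuned to the test. We relate its data requirement to the channel capacity of the encoder. We also characterize blind learning for all classes with unrestricted decoders.
3. In Section 5, we construct classes attaining each of the three prices.

All proofs are in Appendix A.

## 2 Related Works

**Theories of Learning to Generate.** Sicilia and Alikhani (2023) give a $\sqrt{\log|\Theta|/n}$ deviation bound for a fixed test and a finite parameter set $\Theta$. Maximum likelihood is blind and has a similar guarantee for well-specified finite classes (see Foster et al., 2024). Both bounds are vacuous for unrestricted decoders, which can express every distribution over dialogues. Rajaraman et al. (2020) show that replaying demonstrations removes the dependence on the number of actions in tabular imitation. Our learners also replay, but they must serve contexts never seen before.

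**Learning with Tests.** Distributional regression trains a generator for a chosen energy distance (e.g., Chai et al., 2026). Conditional mean embeddings (Song et al., 2009) estimate test scores by weighting the corpus. Their weights can be negative, so they do not define a generator. Omniprediction (Gopalan et al., 2022) serves many losses but allows post-processing once the loss is revealed. Hu et al. (2022) characterize the sample complexity of outcome indistinguishability for binary outcomes and a given class of distinguishers. Aiyer et al. (2026) study when generators can be evaluated from samples. We know of no earlier comparison of blind and informed generation over general classes.

**Techniques.** We use Feinstein's (1954) greedy code, decoding by posterior sampling (Yassaee et al., 2013), Maurey's sampling argument (Pisier, 1981), and the shrinkage of Hodges and Lehmann (1950). Our matching learner adapts the idea of matchings with low crossing number (Chazelle and Welzl, 1989). Theorem 5.2 is built on the standard example separating primal from dual VC dimension (Assouad, 1983).

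## 3 Theory with Examples

### 3.1 A Running Example

In *GuessWhat?!* (De Vries et al., 2017), a player asks questions to locate an object in an image. Suppose the player chooses among $k$ strategies, such as asking about color or position. The probability of each strategy is a known function of the context. The wording that people use for a strategy is unknown and arbitrary.

An informed learner only has to estimate how each strategy scores. A blind learner has to produce a suitable mixture of wordings, without knowing which strategy produced any dialogue in its corpus.

### 3.2 Theoretical Framework

**Sets and Generators.** The set $\mathcal C$ of contexts is countable, and the set $\mathcal D$ of dialogues consists of all finite binary strings. A *generator* $P$ assigns a distribution $P(c)$ on $\mathcal D$ to each context. A *goal distribution* $(\mu,P)$ draws $C\sim\mu$ and a human dialogue $D\sim P(C)$.

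**Test Functions.** A *test* is a measurable map $h:\mathcal D\times\mathcal U\to[0,1]$, together with a random effect $U\in\mathcal U$ independent of all other variables. For example, $U$ may select an annotator. The test divergence of a generator $Q$ is
$$\mathbf{TD}(Q)=\mathbf E\,|h(D,U)-h(\hat D,U)|,$$
where $\hat D\sim Q(C)$ is independent of $D$ given $C$. If $\hat D'$ is a second such draw, the *energy distance* between $Q$ and the humans is
$$\mathbf{En}(Q)=2\,\mathbf{TD}(Q)-\mathbf{TD}(P)-\mathbf E\,|h(\hat D,U)-h(\hat D',U)|.$$
When the test gives each dialogue an independent fair bit, this is half the discrete energy of Sicilia and Alikhani (2022), averaged over contexts.

**Formal Objective of Learner.** A learner receives an i.i.d. corpus $S=(C_i,D_i)_{i=1}^n$ and a fresh context $C$. It returns a possibly random dialogue $\hat D$. Let $\bar Q(c)$ be the law of $\hat D$ given $C=c$, averaged over the corpus. Two humans generally have positive test divergence, so we measure
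$$\mathbf{gap}=\mathbf{TD}(\bar Q)-\mathbf{TD}(P).$$
For a known class $\mathcal P$ of generators, the blind and informed risks are
$$R_n^{\rm b}=\inf_{\text{learner}}\ \sup_{\text{test}}\ \sup_{\mu,\;P\in\mathcal P}\mathbf{gap},\qquad R_n^{\rm i}=\sup_{\text{test}}\ \inf_{\text{learner}}\ \sup_{\mu,\;P\in\mathcal P}\mathbf{gap}.$$
Let $n_{\rm b}(\epsilon)$ and $n_{\rm i}(\epsilon)$ be the least $n\ge0$ for which the respective risk is at most $\epsilon$. Clearly $n_{\rm i}\le n_{\rm b}$. A class is *learnable*, in either sense, if its sample complexity is finite for all $\epsilon>0$.

**Open Decoders.** An *encoder* $W$ is a Markov kernel from $\mathcal C$ to a countable latent set $\mathcal Z$. A *decoder* $K$ is a Markov kernel from $\mathcal Z$ to $\mathcal D$. Their composition $WK$ is a generator. A family $\mathcal W$ of encoders defines the *open-decoder class*
$$\mathcal P(\mathcal W)=\{WK: W\in\mathcal W,\ K\text{ any decoder}\}.$$
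The encoder is *frozen* if $\mathcal W$ has one element.

**Example (Data-Shift).** Let $W$ be a pretrained dialogue model. Then $\mathcal P(\{W\})$ contains every population whose dialogue is an unknown, random, context-independent rewriting of that model's output.

### 3.3 The Price of Blindness

**Theorem 3.1.** *Let $0<\epsilon<1/8$.*

**(a) Frozen encoders.** *Every open-decoder class with a frozen encoder satisfies*
$$n_{\rm b}(\epsilon)\le (4/\epsilon)^{7/\epsilon}\; n_{\rm i}(\epsilon^4/512)^{1/\epsilon}.$$
*For each integer $k\ge1/\epsilon$, some such class has $n_{\rm i}(\epsilon')\le\lceil k/\epsilon'^2\rceil$ for all $\epsilon'>0$ and $n_{\rm b}(\epsilon)\ge c_\epsilon k^{1/(8\epsilon)}$. Here $c_\epsilon>0$ depends only on $\epsilon$.*

**(b) Learned encoders.** *For an absolute constant $\kappa$, every open-decoder class satisfies*
$$n_{\rm b}(\epsilon)\le \exp\exp\big(\kappa\,\epsilon^{-4}\,[\,1+n_{\rm i}(\epsilon/2048)\,]\big).$$
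*For each integer $r\ge1$, some such class has $n_{\rm i}(\epsilon')\le\lceil(1+\ln r)/\epsilon'^2\rceil$ for all $\epsilon'>0$ and $n_{\rm b}(1/4)\ge e^{r/8}-1$.*

**(c) Arbitrary classes.** *Some class has $R_n^{\rm i}\le2/\sqrt n$ and $R_n^{\rm b}\ge1/2$ for every $n\ge1$.*

With an open decoder, unrated dialogue can therefore always replace knowledge of the test. Part (c) shows that this fails for general classes. Part (a) places no bound on the number of latents or contexts.

## 4 Text-Generation without the Test

### 4.1 A Blind Retrieval Algorithm

Fix an encoder $W$ and an integer $t\ge1$. Given the corpus and a fresh context $C_0=C$, the algorithm proceeds as follows.

1. Draw $Z_1,\dots,Z_t$ independently from $W(C_0)$.
2. Choose an index $i\in\{0,\dots,n\}$ with probability proportional to $\prod_{j=1}^t W(Z_j\mid C_i)$.
3. Return $D_i$ if $i\neq0$. Otherwise return a fixed default dialogue.

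Step 2 is softmax attention with log-likelihood scores. Let $p$ be the probability of *self-retrieval*, meaning that index $0$ is chosen.

**Theorem 4.1.** *For every goal distribution and every test, the algorithm satisfies*
$$\mathbf{gap}\le\inf_K\mathbf{En}(WK)+\frac1{2t}+p.$$
*If $P\in\mathcal P(\{W\})$, then*
$$\mathbf{gap}\le\frac1{2(1+\sqrt t)^2}+p.$$
*In both cases, $\mathbf{En}(\bar Q)$ is at most twice the stated bound.*

**Interpretation.** The first bound assumes nothing about the humans, and its infimum may choose a different decoder for each test. The energy bound shows that the algorithm approaches the human distribution of scores, rather than collapsing to a typical score. The statistic $p$ can be estimated from the encoder and contexts alone.

**Capacity.** One quantity controls both $p$ and the informed risk.

**Definition 4.1.** For $0<\alpha\le1$, the *capacity* $M(\alpha)$ is the supremum of all $M$ for which there are contexts $c_1,\dots,c_M$ and disjoint sets $B_1,\dots,B_M\subseteq\mathcal Z$ with $W(B_j\mid c_j)\ge\alpha$ for every $j$.

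**Theorem 4.2.** *For the class $\mathcal P(\{W\})$,*
$$\frac{\alpha^2}4-\frac n{M(\alpha)}\le R_n^{\rm i}\le2\alpha+\sqrt{\frac{M(\alpha)}{\alpha n}}.$$
*For every context distribution,*
$$p\le2t\alpha+\frac{(M(\alpha)/\alpha)^t}{n+1}.$$
*If $|\mathcal Z|=k$, then also $R_n^{\rm i}\le\sqrt{k/n}$ and $p\le k^t/(n+1)$.*

This explains Theorem 3.1(a). An informed learner pays for the number of messages that one use of the encoder can carry. Blind retrieval pays for about $1/\epsilon$ uses.

### 4.2 A Characterization for Open Decoders

A *profile* is a function
$$f(c)=\sum_zW(z\mid c)s(z),\qquad W\in\mathcal W,\quad s:\mathcal Z\to[-1,1].$$
It describes how the mean score of a binary test can vary with the context. Let $\mathcal F$ be the set of profiles. For a finitely supported distribution $\nu$ on $\mathcal F$, identify each context $c$ with the function $f\mapsto f(c)$ in $L^2(\nu)$. Thus $\langle c,c'\rangle_\nu=\mathbf E_{f\sim\nu}[f(c)f(c')]$.

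**Definition 4.2.** The *packing number* $N(\epsilon)$ is the supremum of the sizes of finite sets of contexts whose distinct members all satisfy $\|c-c'\|_\nu^2>4\epsilon$, for one common $\nu$.

**Theorem 4.3.** *For every open-decoder class and all $0<\eta<\epsilon<1$,*
$$\frac{\eta^2}4N(\epsilon+\eta)-1\le n_{\rm b}(\epsilon)\le\frac{N(\epsilon-\eta)}\eta.$$

Together with Theorem 3.1(b), this shows that three properties of an open-decoder class are equivalent: blind learnability, informed learnability, and finiteness of $N(\epsilon)$ for all $\epsilon>0$.

## 5 Separations

**Mixtures of Strategies.** We formalize Section 3.1. Contexts are rational probability vectors on $\mathcal Z=\{1,\dots,k\}$, and the frozen encoder is $W(z\mid c)=c(z)$.

**Theorem 5.1.** *This open-decoder class has $R_n^{\rm i}\le\sqrt{k/n}$. For every integer $1\le t\le k/2$,*
$$\frac1{8t}\Big(1-n\,(8t/k)^{t+1}\Big)\le R_n^{\rm b}\le\frac1{2(1+\sqrt t)^2}+\frac{k^t}{n+1}.$$
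*In particular, $R_n^{\rm b}\to1/8$ if $n/k\to\infty$ and $n/k^2\to0$. For large $k$ and $k^2\le n\le e^{\sqrt k}$,*
$$R_n^{\rm b}=\Theta(\log k/\log n).$$

**An Unknown Attribute.** Now let contexts be vectors $c\in\{\pm1\}^r$. Human dialogue depends on one unknown coordinate. Thus $\mathcal W$ consists of the $r$ deterministic encoders $c\mapsto c(j)$.

**Theorem 5.2.** *This open-decoder class satisfies*
$$R_n^{\rm i}\le\sqrt{\frac{1+\ln r}n},\qquad R_n^{\rm b}\ge\frac12-\frac12\sqrt{\frac{2\ln(n+1)}r}.$$

**Arbitrary Classes.** Finally, we give each attribute its own code for expressing it. Any one test is sensitive to few of the codes, and an informed learner can ignore the rest. A blind learner cannot tell which codes matter.

**Theorem 5.3.** *Let $\ell\ge1$ be an integer, $L=3\ell+3$ and $w=2^\ell$. There is a finite class of generators of $L$-bit dialogues with*
$$R_n^{\rm i}\le\frac2{\sqrt n},\qquad R_n^{\rm b}\ge\frac12-\frac12\sqrt{L\,2^{\,n+1-w}}.$$

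The informed bound does not depend on the dialogue length, whereas $n_{\rm b}(1/4)=\Omega(2^{L/3})$.

## 6 Conclusion

With an open decoder, a class that can be learned uniformly over disclosed tests can also be learned for a hidden test. At fixed accuracy, freezing the encoder reduces the worst-case price from doubly exponential to polynomial. Without an open decoder, no amount of data need suffice.

These guarantees hold in expectation, for each test fixed in advance. Our blind learners reuse human dialogues, so a test that inspects the corpus could detect them. The upper bounds do not cover tests that separately read the context or a reference dialogue, nor interaction with a partner over several turns. The optimal exponent in Theorem 3.1(a) is determined only up to a factor of eight.

## References

- S. Aiyer, Y. Mansour, S. Moran, H. Shao. 2026. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.
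- P. Assouad. 1983. Densité et dimension. *Ann. Inst. Fourier*.
- J. Chai, J. Fan, Y. Gu. 2026. Neural generative distributional regression. arXiv:2605.02062.
- B. Chazelle, E. Welzl. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*
- H. De Vries et al. 2017. GuessWhat?! Visual object discovery through multi-modal dialogue. *CVPR*.
- A. Feinstein. 1954. A new basic theorem of information theory. *IRE Trans. Inf. Theory*.
- D. Foster, A. Block, D. Misra. 2024. Is behavior cloning all you need? arXiv:2407.15007.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. 2022. Omnipredictors. *ITCS*.
- J. Hodges, E. Lehmann. 1950. Some problems in minimax point estimation. *Ann. Math. Statist.*
- L. Hu, C. Peale, O. Reingold. 2022. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*.
- G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
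- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. 2020. Toward the fundamental limits of imitation learning. arXiv:2009.05990.
- A. Sicilia, M. Alikhani. 2022. LEATHER: A framework for learning to generate human-like text in dialogue. arXiv:2210.07777.
- A. Sicilia, M. Alikhani. 2023. Learning to generate equitable text in dialogue from biased training data. arXiv:2307.04303.
- L. Song, J. Huang, A. Smola, K. Fukumizu. 2009. Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*.
- M. Yassaee, M. Aref, A. Gohari. 2013. A technique for deriving one-shot achievability results in network information theory. *ISIT*.

## Appendix A. Proofs

### A.1 Setup

Fix a test. Let $\mathcal H$ be the $L^2$ space of the pair $(U,\tau)$, where $\tau$ is independent of $U$ and uniform on $[0,1)$. Define unit vectors
$$\phi(d)(u,\tau)=2\cdot1\{h(d,u)>\tau\}-1.$$
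Integrating over $\tau$ gives
$$\mathbf E|h(d,U)-h(d',U)|=\tfrac12\big(1-\langle\phi(d),\phi(d')\rangle\big).$$
Write $m_Q(c)=\sum_dQ(d\mid c)\phi(d)$ and $m=m_P$. Then
$$\mathbf{gap}=\tfrac12\mathbf E\langle m(C),m(C)-\phi(\hat D)\rangle,\qquad \mathbf{En}(Q)=\tfrac12\mathbf E\|m(C)-m_Q(C)\|^2.\tag{1}$$
For a binary test without random effects, $\phi=2h-1$ is a scalar. If $P\in\mathcal P(\mathcal W)$, then $c\mapsto m(c)(u,\tau)$ is a profile for each $(u,\tau)$.

**Informed upper bounds.** An informed learner can minimize
$$\widehat{\mathbf{TD}}(Q)=\tfrac12-\tfrac1{2n}\sum_i\langle\phi(D_i),m_Q(C_i)\rangle$$
over $\mathcal P$, up to arbitrarily small slack. Since $P\in\mathcal P$ and $\mathbf E\,\widehat{\mathbf{TD}}(P)=\mathbf{TD}(P)$,
$$R_n^{\rm i}\le\sup_{\text{test},\,\mu,\,P}\ \mathbf E\sup_{Q\in\mathcal P}\big[\mathbf{TD}(Q)-\widehat{\mathbf{TD}}(Q)\big].\tag{2}$$

**Informed lower bounds.** Fix distinct dialogues $d_+,d_-$ and the test $1\{d=d_+\}$. The decoder that emits $d_\pm$ with probability $(1\pm s(z))/2$ makes $m$ equal to the profile defined by $W$ and $s$. So for an open-decoder class, any $\mu$, and any random profile $f$, (1) gives
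$$R_n^{\rm i}\ge\tfrac12\mathbf E f(C)^2-\tfrac12\mathbf E\big|\mathbf E[f(C)\mid S,C]\big|.\tag{3}$$

**A maximal inequality.** We use the standard bound
$$\mathbf E\max_{j\le r}V_j\le\sqrt{2\sigma^2\ln r}\tag{4}$$
for centered sub-Gaussian variables $V_j$ with variance proxy $\sigma^2$. Independence is not required.

### A.2 Proof of Theorem 4.1

Insert $C$ among the corpus contexts at a uniformly random position $I\in\{0,\dots,n\}$. The resulting tuple $\mathbf X=(X_0,\dots,X_n)$ is i.i.d. and independent of $I$. Let $J$ be the position chosen by the algorithm, and write $\mathbf Z=(Z_1,\dots,Z_t)$.

By Bayes' rule, $J$ is drawn from the conditional law of $I$ given $(\mathbf X,\mathbf Z)$. Hence $I$ and $J$ are i.i.d. given $(\mathbf X,\mathbf Z)$, and $p=\Pr(J=I)$. Set
$$V=\mathbf E\big\|m(X_I)-\mathbf E[m(X_I)\mid\mathbf X,\mathbf Z]\big\|^2.$$
Conditional independence gives
$$\mathbf E\langle m(X_I),m(X_I)-m(X_J)\rangle=\tfrac12\mathbf E\|m(X_I)-m(X_J)\|^2=V.$$

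The choice of $J$ never uses the dialogues. So, given $(\mathbf X,\mathbf Z,I,J)$ with $J\ne I$, the output has law $P(X_J)$. When $J=I$, we use only that all vectors have norm at most one. By (1) and Jensen's inequality,
$$\mathbf{gap}\le V/2+p,\qquad\mathbf{En}(\bar Q)\le V+2p.$$

It remains to bound $V$. For a decoder $K$, put $v(z)=\sum_dK(d\mid z)\phi(d)$ and $\bar v=\frac1t\sum_jv(Z_j)$. Given $C$, the vector $\bar v$ has mean $m_{WK}(C)$ and variance at most $(1-\|m_{WK}(C)\|^2)/t$. Conditional expectation minimizes squared error, so for every real $\lambda$,
$$V\le\mathbf E\|m(C)-\lambda\bar v\|^2\le\mathbf E\Big[\|m(C)-\lambda m_{WK}(C)\|^2+\frac{\lambda^2}t\big(1-\|m_{WK}(C)\|^2\big)\Big].$$
Taking $\lambda=1$ gives $V\le2\,\mathbf{En}(WK)+1/t$. If $P=WK$, take $\lambda=\sqrt t/(1+\sqrt t)$. Then $(1-\lambda)^2=\lambda^2/t$, and $V\le(1+\sqrt t)^{-2}$. ∎

### A.3 Proof of Theorem 4.2

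Given $\mu$, let $q$ be the marginal law of $Z\sim W(C)$. The next lemma is Feinstein's argument.

**Lemma A.1.** *Suppose $\Lambda=M(\alpha)/\alpha$ is finite, and let $A_c=\{z:W(z\mid c)>\Lambda q(z)\}$. Then $\Pr(Z\in A_C)\le2\alpha$.*

*Proof.* Note that $q(A_c)\le1/\Lambda$. Start with $B=\varnothing$. While some $c$ satisfies $W(A_c\setminus B\mid c)\ge\alpha$, add $A_c\setminus B$ to $B$. The added sets are disjoint, so this stops within $M(\alpha)$ steps. At that point $q(B)\le\alpha$, and $W(A_c\setminus B\mid c)<\alpha$ for all $c$. Adding these two contributions proves the claim. ∎

The two upper bounds involving $M(\alpha)$ are trivial if it is infinite, so assume for them that it is finite.

**Self-retrieval.** In the notation of A.2, let $\pi_i(\mathbf z)$ be the probability of choosing position $i$ given $\mathbf X$ and $\mathbf Z=\mathbf z$. Set it to zero for impossible $\mathbf z$. Then
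$$p=\frac1{n+1}\,\mathbf E\sum_{\mathbf z}\sum_i\pi_i(\mathbf z)\prod_{j=1}^tW(z_j\mid X_i).$$
Terms with some $z_j\in A_{X_i}$ contribute at most $2t\alpha$, by Lemma A.1. In every other term, the product is at most $\Lambda^t\prod_jq(z_j)$. Since $\sum_i\pi_i(\mathbf z)\le1$, these terms contribute at most $\Lambda^t/(n+1)$. If $|\mathcal Z|=k$, bounding each product by one gives $p\le k^t/(n+1)$.

**Informed upper bound.** Let $u_z=\mathbf E[W(z\mid C)\phi(D)]$, and let $\hat u_z$ be the corresponding corpus average. With $v$ as in A.2,
$$\mathbf{TD}(WK)-\widehat{\mathbf{TD}}(WK)=\tfrac12\sum_z\langle\hat u_z-u_z,v(z)\rangle\le\tfrac12\Delta_W,\qquad \Delta_W:=\sum_z\|\hat u_z-u_z\|.\tag{5}$$
Split $W(z\mid C)\phi(D)$ according to whether $z\in A_C$. The part with $z\in A_C$ contributes at most $2\Pr(Z\in A_C)\le4\alpha$ to $\mathbf E\Delta_W$. The other part has second moment at most $\Lambda q(z)^2$, so it contributes at most $\sum_zq(z)\sqrt{\Lambda/n}=\sqrt{\Lambda/n}$. Now apply (2).

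If $|\mathcal Z|=k$, the unsplit term has second moment at most $q(z)$. Therefore
$$\mathbf E\Delta_W\le\sum_z\sqrt{q(z)/n}\le\sqrt{k/n}.\tag{6}$$

**Informed lower bound.** Take $c_1,\dots,c_M$ and $B_1,\dots,B_M$ as in Definition 4.1. Let $\mu$ be the law of $c_j$ for uniform $j$. The set $G=\{j:q(B_j)\le2/M\}$ has at least $M/2$ elements. With independent fair signs $\xi_j$, use the profile
$$f(c)=\sum_{j\in G}\xi_jW(B_j\mid c).$$
Then $\mathbf Ef(C)^2\ge\alpha^2/2$.

Reveal the latents that generated the corpus, together with the signs of the sets $B_j$ that they hit. The remaining signs are still fair. By Jensen's inequality,
$$\mathbf E\big|\mathbf E[f(C)\mid S,C]\big|\le\sum_{j\in G}\Pr(B_j\text{ is hit})\,q(B_j)\le n\sum_{j\in G}q(B_j)^2\le\frac{2n}M.$$
So (3) gives $R_n^{\rm i}\ge\alpha^2/4-n/M$. Take the supremum over $M$. ∎

### A.4 Blind Learners Cannot Beat Copying

**Lemma A.2.** *For every open-decoder class, every $\mu$, and every finitely supported $\nu$ on $\mathcal F$,*
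$$R_n^{\rm b}\ge\tfrac12\mathbf E\Big[\|C\|_\nu^2-\max\{0,\langle C,C_1\rangle_\nu,\dots,\langle C,C_n\rangle_\nu\}\Big].$$

*Proof.* Draw $f\sim\nu$, represented by an encoder $W$ and a function $s$. Independently give each dialogue a fair sign $b(d)$, and use the test $(1+b)/2$.

Fix a set $\mathcal D_T$ of $T>n$ dialogues, and let $T_\pm$ count its elements of each sign. Given $z$, the decoder draws a sign $Y$ with mean $s(z)$. It emits a uniform element of $\mathcal D_T$ with that sign, or a default if there is none. Outside an event of probability $2^{1-T}$, we have $m=f$. By (1), the average gap of any blind learner is
$$\tfrac12\mathbf E\big[f(C)^2-f(C)b(\hat D)\big]+o(1)\qquad(T\to\infty).$$

Consider a second experiment with the same joint law of $f$, the contexts, and the corpus signs $Y_1,\dots,Y_n$. Independently of these, draw $(D_1,\dots,D_n)$ uniformly among tuples of distinct elements of $\mathcal D_T$. Set $b(D_i)=Y_i$, and give all other dialogues fair signs.

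On the support of the second experiment, the likelihood ratio of the first to the second is
$$\frac{T(T-1)\cdots(T-n+1)}{\prod_{i=1}^n2T_{Y_i}}.$$
By the law of large numbers, this tends to one in probability under the second experiment. Hence the total variation distance between the experiments tends to zero.

In the second experiment, $\hat D$ is independent of $(f,Y_1,\dots,Y_n)$ given $(S,C)$, and the dialogues carry no information about these variables. Thus $\mathbf E[f(C)b(\hat D)\mid S,C,\hat D]$ equals $\langle C,C_i\rangle_\nu$ if $\hat D=D_i$. It equals zero if $\hat D$ is outside the corpus. Letting $T\to\infty$ proves the lemma. ∎

### A.5 Proof of Theorem 4.3

**Upper bound.** Put $\epsilon_0=\epsilon-\eta$ and assume $N=N(\epsilon_0)$ is finite. Fix contexts $x_0,\dots,x_n$. For an involution $\sigma$ of their indices and a profile $f$, define
$$\operatorname{cost}(\sigma,f)=\frac1{n+1}\sum_i\Big[\tfrac14\big(f(x_i)-f(x_{\sigma(i)})\big)^2+1\{\sigma(i)=i\}\Big].$$
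Given a finitely supported $\nu$, join $i\ne j$ when $\|x_i-x_j\|_\nu^2\le4\epsilon_0$. A maximal matching in this graph leaves at most $N$ indices unmatched. Its involution therefore has $\nu$-average cost at most $\epsilon_0+N/(n+1)$.

There are finitely many involutions and the costs are bounded, so the minimax theorem applies. It gives a random involution, depending only on the tuple, whose expected cost is at most $\epsilon_0+N/(n+1)$ for every $f\in\mathcal F$.

The learner forms $(\mathbf X,I)$ as in A.2 and draws this involution for $\mathbf X$. It returns the dialogue at position $\sigma(I)$, or a default if $\sigma(I)=I$. Every involution satisfies
$$\sum_i\langle m(X_i),m(X_i)-m(X_{\sigma(i)})\rangle=\tfrac12\sum_i\|m(X_i)-m(X_{\sigma(i)})\|^2.$$
Since $I$ is uniform and independent of $(\mathbf X,\sigma)$, (1) bounds the gap by the expected cost of the profile $m(\cdot)(u,\tau)$, averaged over $(u,\tau)$. This is at most $\epsilon$ when $n=\lceil N/\eta\rceil-1$.

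**Lower bound.** Take a packing of finite size $N$ at scale $\epsilon+\eta$, with witness $\nu$. By pigeonhole, it has a subset $A$ of size $a\ge\eta N/2$ on which $\|c\|_\nu^2$ varies by at most $\eta$.

It suffices to show that $R_n^{\rm b}\le\epsilon$ implies $n+1\ge\eta a/2$. We may assume $a>2/\eta$. This forces $\epsilon+\eta<1$, since squared distances are at most $4$.

For distinct $c,c'\in A$,
$$\tfrac12\big(\|c\|_\nu^2-\langle c,c'\rangle_\nu\big)=\tfrac14\|c-c'\|_\nu^2+\tfrac14\big(\|c\|_\nu^2-\|c'\|_\nu^2\big)\ge\epsilon+\tfrac34\eta.$$
If $C,C'$ are independent and uniform on $A$, then every $c\in A$ also satisfies
$$\tfrac12\|c\|_\nu^2\ge\tfrac12\mathbf E\|C\|_\nu^2-\tfrac\eta2\ge\tfrac14\mathbf E\|C-C'\|_\nu^2-\tfrac\eta2\ge\epsilon+\tfrac\eta2-\tfrac1a.$$

Apply Lemma A.2 with $\mu$ uniform on $A$. Its integrand is nonnegative, and $C$ is absent from the corpus with probability at least $1-n/a$. Hence
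$$R_n^{\rm b}\ge\Big(\epsilon+\frac\eta2-\frac1a\Big)\Big(1-\frac na\Big)\ge\epsilon+\frac\eta2-\frac{n+1}a.$$
The required implication follows. ∎

### A.6 Separated Profiles Are Hard for Informed Learners

The gap is one-sided, so a small gap does not force the learner to estimate the profile. We handle this by choosing a prior whose mean barely moves after conditioning on the corpus.

**Lemma A.3.** *Suppose $\mathcal F$ contains $r\ge16$ profiles at pairwise distance at least $\gamma$ in $L^2(\mu)$, where $0<\gamma\le1$. With $\delta=\gamma^2/128$,*
$$n_{\rm i}(\delta/2)\ge2\delta^4\log_2r.$$

*Proof.* For a distribution $\pi$ on these profiles, write $\bar f_\pi$ for its mean and $H(\pi)$ for its entropy in bits. Put $\lambda=2/\log_2r$, and choose $\pi$ to maximize
$$\|\bar f_\pi\|_{L^2(\mu)}^2+\lambda H(\pi).$$
Comparison with the uniform distribution gives $H(\pi)\ge\frac12\log_2r$. Also $H(\pi)\le1+(1-\pi_{\max})\log_2r$, where $\pi_{\max}$ is the largest atom. So two independent draws from $\pi$ differ with probability at least $1-\pi_{\max}\ge1/4$. It follows that
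$$\mathbf E_{C\sim\mu}\operatorname{Var}_{f\sim\pi}f(C)\ge\gamma^2/8=16\delta.$$

Variances are at most one, so the contexts with variance at least $8\delta$ have mass at least $8\delta$. Divide $[-1,1]$ into at most $2/\delta$ intervals of length at most $2\delta$. By pigeonhole, there are $\rho\in[-1,1]$ and a set $A$ with $\mu(A)\ge4\delta^2$ on which
$$\operatorname{Var}_\pi f(c)\ge8\delta,\qquad|\bar f_\pi(c)-\rho|\le\delta.$$

Apply (3) with contexts drawn from $\mu(\cdot\mid A)$ and the random profile $(f-\rho)/2\in\mathcal F$, where $f\sim\pi$. The corpus contexts are independent of $f$, and the dialogues supply at most $n$ bits. So the posterior $\pi_S$ satisfies $\mathbf EH(\pi_S)\ge H(\pi)-n$. By the maximality of $\pi$,
$$\mathbf E\|\bar f_{\pi_S}-\bar f_\pi\|_{L^2(\mu)}^2=\mathbf E\|\bar f_{\pi_S}\|_{L^2(\mu)}^2-\|\bar f_\pi\|_{L^2(\mu)}^2\le\lambda n.$$
For $C\sim\mu(\cdot\mid A)$, this gives $\mathbf E|\bar f_{\pi_S}(C)-\rho|\le\delta+\sqrt{\lambda n}/(2\delta)$. Therefore
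$$R_n^{\rm i}\ge\delta-\frac14\Big(\delta+\frac{\sqrt{\lambda n}}{2\delta}\Big).$$
If $R_n^{\rm i}\le\delta/2$, then $\lambda n\ge4\delta^4$, which is the claim. ∎

### A.7 Proofs of the Separations

**Theorem 5.1.** Both upper bounds follow from Theorems 4.1 and 4.2.

For the lower bound, let a context be the uniform distribution on a uniformly random $2t$-subset of the strategies. Let $\nu$ be induced by uniform $s\in\{\pm1\}^k$. Then $\langle c,c'\rangle_\nu$ is the size of the overlap of the two subsets, divided by $4t^2$.

Two random subsets overlap in more than $t$ elements with probability at most
$$\binom{2t}{t+1}(2t/k)^{t+1}\le(8t/k)^{t+1}.$$
The bracket in Lemma A.2 is always nonnegative. It is at least $1/(4t)$ when all $n$ overlaps are at most $t$. A union bound finishes the lower bound.

Taking $t=1$ gives the limit $1/8$. For the rate, use $t=\lfloor\ln n/(2\ln k)\rfloor$ in the upper bound, so that $k^t\le\sqrt n$. Use $t=\lceil2\ln(2n)/\ln k\rceil$ in the lower bound. In the stated range $8t\le\sqrt k$, so $n(8t/k)^{t+1}\le1/2$. ∎

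**Theorem 5.2.** For each of the $r$ encoders, (6) gives $\mathbf E\Delta_W\le\sqrt{2/n}$. Changing one corpus element changes $\Delta_W$ by at most $2/n$. By the bounded differences inequality, $\Delta_W-\mathbf E\Delta_W$ is sub-Gaussian with variance proxy $1/n$. Equations (2), (4) and (5) yield
$$R_n^{\rm i}\le\tfrac12\Big(\sqrt{2/n}+\sqrt{2\ln r/n}\Big)\le\sqrt{(1+\ln r)/n}.$$

For the blind bound, let $\mu$ be uniform and let $\nu$ be uniform on the coordinate functions. Then $\|C\|_\nu=1$, and each $\langle C,C_i\rangle_\nu$ is an average of $r$ independent fair signs. Apply (4) to the $n+1$ entries of the maximum in Lemma A.2. ∎

**Theorem 5.3.** Let $\mathcal Y=\{0,1\}^L$, so that $|\mathcal Y|=8w^3$, and put $r=2^w$. Write $\mathbf E_y$ for the uniform average over $\mathcal Y$.

*Construction.* There are functions $\chi_1,\dots,\chi_r:\mathcal Y\to\{\pm1\}$ with
$$\mathbf E_y\chi_j=0,\qquad|\mathbf E_y\chi_j\chi_l|\le1/w\quad(j\ne l).$$
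To obtain them, choose independent fair signs on the strings that begin with $0$, and negate the sign when the first bit is flipped. By Hoeffding's inequality, each pair fails with probability at most $2e^{-2w}$. There are fewer than $4^w/2$ pairs, so some choice succeeds.

Take contexts $c\in\{\pm1\}^r$. The class consists of $P_1,\dots,P_r$, where $P_j(c)$ is uniform on $\{y:\chi_j(y)=c(j)\}$.

*Informed bound.* Fix a test, and put $a_0=\mathbf E_y\phi(y)$ and $a_j=\mathbf E_y[\chi_j(y)\phi(y)]$. Then $m_{P_j}(c)=a_0+c(j)a_j$.

The Gram matrix of any $w$ of the $\chi_j$ has absolute row sums at most $2$, and hence operator norm at most $2$. Apply this to each function $y\mapsto\phi(y)(u,\tau)$ and integrate over $(u,\tau)$. We find $\sum_j\|a_j\|^2\le2$ over any $w$ indices. Order the indices by decreasing $\|a_j\|$. Then
$$\sum_{j=1}^w\|a_j\|^2\le2,\qquad\|a_j\|^2\le2/w\quad(j>w).$$

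Let $V_j$ be the corpus average of $C(j)\langle\phi(D),a_j\rangle$ minus its expectation. Both its variance and its sub-Gaussian variance proxy are at most $\|a_j\|^2/n$. Bounding the first maximum below by the Euclidean norm, and the second by (4),
$$\mathbf E\max_{j\le w}|V_j|\le\sqrt{2/n},\qquad\mathbf E\max_{j>w}|V_j|\le\sqrt{\frac{4\ln(2r)}{wn}}\le\sqrt{\frac{8\ln2}n}.$$
In (2), the term involving $a_0$ has mean zero and does not depend on $j$. Thus
$$R_n^{\rm i}\le\frac{\sqrt2+\sqrt{8\ln2}}{2\sqrt n}\le\frac2{\sqrt n}.$$

*Blind bound.* Let $\mu$ be uniform and choose the true index $j$ uniformly. Use the binary test with $\phi=\chi_j$ on $\mathcal Y$ and $\phi=\chi_j(0^L)$ elsewhere. Then $m(c)=c(j)$, and we may assume the output lies in $\mathcal Y$.

Given the corpus, $j$ is uniform on
$$G=\{l:\chi_l(D_i)=C_i(l)\text{ for all }i\}.$$
Given $j$, each other index belongs to $G$ independently with probability $2^{-n}$. This holds because its context coordinates are independent of the dialogues. The elementary bound $\mathbf E[1/(1+\mathrm{Bin}(r-1,x))]\le1/(rx)$ gives $\mathbf E[1/|G|]\le2^{n-w}$.

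The fresh context is independent of $j$ and the corpus. By (4) and Jensen's inequality, every blind learner satisfies
$$\mathbf E[m(C)\phi(\hat D)]\le\mathbf E\max_{y\in\mathcal Y}\frac1{|G|}\sum_{l\in G}C(l)\chi_l(y)\le\mathbf E\sqrt{\frac{2L}{|G|}}\le\sqrt{L\,2^{\,n+1-w}}.$$
Substituting into (1) completes the proof. ∎

### A.8 Proof of Theorem 3.1

**(a)** Let $n_0=n_{\rm i}(\epsilon^4/512)$, which we may assume finite. Set $\alpha=\epsilon^2/8$ and $t=\lfloor1/\epsilon\rfloor$. Since $\alpha^2/8=\epsilon^4/512$, the lower bound in Theorem 4.2 gives $M(\alpha)\le8n_0/\alpha^2$. Thus
$$1\le\Lambda:=M(\alpha)/\alpha\le(4/\epsilon)^6n_0.$$
Theorems 4.1 and 4.2 give
$$R_n^{\rm b}\le\frac\epsilon2+\frac\epsilon4+\frac{\Lambda^t}{n+1}.$$
Hence $n_{\rm b}(\epsilon)\le(4/\epsilon)\Lambda^{1/\epsilon}\le(4/\epsilon)^{7/\epsilon}n_0^{1/\epsilon}$.

For the example, use Theorem 5.1 with $t=\lceil1/(8\epsilon)\rceil-1$. Then $1\le t\le k/2$ and $8t\epsilon<1$, so
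$$n_{\rm b}(\epsilon)\ge(1-8t\epsilon)\Big(\frac k{8t}\Big)^{t+1}\ge c_\epsilon k^{1/(8\epsilon)}.$$

**(b)** Put $\gamma=\sqrt{\epsilon/8}$ and $\delta=\epsilon/1024$. Take a packing of finite size $N$ at scale $\epsilon/2$, with witness $\nu$. Its pairwise distances exceed $4\gamma$. Let $\mu$ be uniform on it, and choose a maximal $\gamma$-separated set $f_1,\dots,f_r$ of profiles in $L^2(\mu)$. By Lemma A.3,
$$\log_2r\le4+\frac{n_{\rm i}(\epsilon/2048)}{2\delta^4}.$$

For each profile $f$, let $\tilde f$ be a nearest member of this set. Then $\mathbf E_\mu\mathbf E_\nu(f(C)-\tilde f(C))^2\le\gamma^2$. So at least $N/2$ of the contexts satisfy $\mathbf E_\nu(f(c)-\tilde f(c))^2\le2\gamma^2$.

Divide $[-1,1]$ into $\lceil2/\gamma\rceil$ intervals of length at most $\gamma$. Suppose two of these contexts had $f_j$-values in the same interval for every $j$. Their $\nu$-distance would be at most $(2\sqrt2+1)\gamma<4\gamma$, which is impossible. Therefore $N(\epsilon/2)\le2\lceil2/\gamma\rceil^{r_0}$, where $r_0$ is the upper bound on $r$ displayed above.

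Theorem 4.3 with $\eta=\epsilon/2$ now gives $n_{\rm b}(\epsilon)\le(4/\epsilon)\lceil2/\gamma\rceil^{r_0}$, which implies the stated bound. The example is Theorem 5.2.

**(c)** Combine the classes of Theorem 5.3 over all $\ell$. A context is a sign sequence indexed by the pairs $(\ell,j)$, with finitely many negative entries. The generator $P_{\ell,j}$ reads coordinate $(\ell,j)$ and acts as before.

An informed learner recovers $\ell$ from the length of the first dialogue, so $R_n^{\rm i}\le2/\sqrt n$. The blind lower bound holds for every $\ell$. Letting $\ell\to\infty$ gives $R_n^{\rm b}\ge1/2$. ∎
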